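\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,bm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\eps}{\varepsilon}

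\begin{document}
\title{\bf A short proof of model selection consistency for cross-validation in expectile regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bousselmi and Ciuperca (2026) state that train-test cross-validation selects the true expectile linear model with probability tending to one when the validation set dominates the training set. For a fixed number of explanatory variables, we give a short self-contained proof, based on the convexity and homogeneity of the loss. Their identifiability assumption is not needed. We add a Lindeberg condition on the design, and show by an example that the theorem as originally stated is false. The two versions stated for a diverging number of variables are also false. In that case we prove a corrected theorem whose condition on the split ratio is sharp.
\end{abstract}

\section{Introduction}

Cross-validation (CV) compares models by fitting them on one part of the data and scoring them on the other (Stone, 1974). If the purpose is to identify the true model, the sizes of the two parts matter. For least squares, Shao (1993) obtained consistency by giving almost all observations to the validation set and averaging over many splits. Yang (2007) studied a single split for two general regression procedures, one of which is assumed to be asymptotically better than the other. Wieczorek and Lei (2022) considered forward selection stopped by CV, with a training fraction that decreases as the number of variables grows. Kim et al.\ (2025) treated quantile regression.

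The expectile loss of Newey and Powell (1987) is a squared loss with different weights for positive and negative residuals. The work closest to ours is Bousselmi and Ciuperca (2026), referred to below as BC, which considers this loss, a single random split and all subsets of the $p$ variables. Its main result, Theorem 3.1, asserts consistency for fixed $p$, and its Theorems 3.2 and 3.3 carry the argument over to diverging $p$. The proof for fixed $p$ uses the convergence rate of Ciuperca (2021), asymptotic normality as in Liao et al.\ (2019), two lemmas of Gu and Zou (2016) and an identifiability assumption. Over-specified and under-specified models require separate expansions.

Our aim is a simpler proof. The statement first needs a correction: under the assumptions listed in BC, a wrong model can beat the true one with limiting probability $1/4$, even for $p=2$. We therefore add a Lindeberg condition on the design, which every bounded design satisfies. No condition on the errors is added, and the identifiability assumption is removed.

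The proof then runs as follows. After rescaling, the training loss is close to $Q(\bv)-\Z^\top\bv$ and the validation loss is close to $Q(\bv)$, where $\Z$ is Gaussian and $Q$ is convex and homogeneous of degree two. By homogeneity, what a fit gains on the first function is exactly what it loses on the second. A superfluous variable almost surely improves the training fit, so it worsens the validation score. Convexity alone disposes of the models that omit a relevant variable. The equality of training gain and prediction loss is the idea behind the criterion of Akaike (1973), and the way we locate minimizers of convex processes comes from Hjort and Pollard (1993). Both steps are proved here, and no earlier result on expectile estimators is used.

Section \ref{s:model} sets out the model, the assumptions and the criterion. Section \ref{s:results} states the results, for fixed $p$ and then for diverging $p$. Section \ref{s:concl} concludes, and Section \ref{s:proofs} contains all the proofs.

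\section{Model and methods}\label{s:model}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\be_j$ for the $j$th basis vector, and $\bz_\cM$ for the subvector of $\bz$ with indices in $\cM$. The letter $C$ stands for positive constants that do not depend on $n$.

The observations satisfy
\[
Y_i=\X_i^\top\bb^*+\eps_i,\qquad i=1,\dots,n,
\]
where the $\X_i\in\R^p$ are deterministic and may depend on $n$. A model is a set $\cM\subseteq\{1,\dots,p\}$, and $E_\cM$ is the space of vectors of $\R^p$ that vanish outside $\cM$. The true model is $\cM^*\equiv\{j:\beta_j^*\ne0\}$. A model $\cM_o$ is over-specified if $\cM^*\subsetneq\cM_o$, and $\cM_u$ is under-specified if it omits an element of $\cM^*$. For a fixed $\tau\in(0,1)$, put
\[
\rho(x)\equiv|\tau-\ind_{x<0}|\,x^2,\qquad g(x)\equiv\rho'(x),\qquad h(x)\equiv2|\tau-\ind_{x<0}|.
\]
The training set $\cA$ is drawn uniformly among the subsets of $\{1,\dots,n\}$ of size $n_\cA$, independently of the errors. Its complement $\cV$, of size $n_\cV$, is the validation set.

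For fixed $p$, the assumptions of BC are the following.
\begin{description}
\item[(A1)] The $\eps_i$ are independent copies of $\eps$, with $\E[\eps^2]<\infty$ and $\E[g(\eps)]=0$.
\item[(A2)] For large $n$, the eigenvalues of $\bSig_n\equiv n^{-1}\sum_{i=1}^n\X_i\X_i^\top$ lie in a fixed interval $[m_0,M_0]\subset(0,\infty)$.
\item[(A3)] For each under-specified $\cM_u$, almost surely,
\[
\liminf_{n\to\infty}\frac1n\sum_{i=1}^n\big(\rho(Y_i-\X_{i,\cM_u}^\top\bb^*_{\cM_u})-\rho(\eps_i)\big)>0.
\]
\item[(A4)] $n_\cA\to\infty$ and $n_\cV/n_\cA\to\infty$.
\end{description}
We drop (A3) and use the Lindeberg condition for $n_\cA$ randomly drawn rows of the design:
\begin{description}
\item[(L)] For every $\delta>0$, \ $L_n(\delta)\equiv n^{-1}\sum_{i=1}^n\|\X_i\|^2\,\ind_{\|\X_i\|>\delta\sqrt{n_\cA}}\to0$.
\end{description}
When $p$ is fixed and $n_\cA\to\infty$, condition (L) holds for almost every realization of an i.i.d.\ design with finite second moments. It also follows from either of two assumptions that BC make for diverging $p$:
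\begin{description}
\item[(A5)] $(p/n_\cA)^{1/2}\max_{i\le n}\|\X_i\|\to0$.
\item[(A8)] The entries $X_{ij}$ are bounded, uniformly in $i$, $j$ and $n$.
\end{description}

For each model, let $\widehat\bb_\cM$ be any measurable minimizer of $\sum_{i\in\cA}\rho(Y_i-\X_i^\top\bb)$ over $\bb\in E_\cM$. The CV score and the selected model are
\[
CVS(\cM)\equiv\frac1{n_\cV}\sum_{i\in\cV}\rho(Y_i-\X_i^\top\widehat\bb_\cM),\qquad
\widehat\cM_n\equiv\operatorname*{arg\,min}_{\cM\subseteq\{1,\dots,p\}}CVS(\cM).
\]
Ties are resolved in favor of a model with the fewest variables. This rule affects our results only when $\eps=0$ almost surely, a case that (A1) allows.

\section{Asymptotic behavior of the CV model estimator}\label{s:results}

\subsection{Case of fixed $p$}

Here $p$ and $\bb^*$ do not depend on $n$. The main result is the corrected form of Theorem 3.1 of BC.

\begin{theorem}\label{t:fixed}
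If (A1), (A2), (A4) and (L) hold, then $\PP[\widehat\cM_n=\cM^*]\to1$.
\end{theorem}

Condition (L) cannot be omitted. Without it, a few very large rows can shape the validation score while the training set contains none of them.

\begin{proposition}\label{p:fixed}
Let $p=2$, $\tau=1/2$, $\bb^*=(1,0)^\top$, $\eps\sim\mathcal N(0,1)$, $n_\cA=\lfloor n^{1/3}\rfloor$ and
\[
\X_i=\begin{cases}\sqrt{2k-1}\,(1,1)^\top&\text{if $i=k^2$ for an integer $k\ge1$,}\\ (1,(-1)^i)^\top&\text{otherwise.}\end{cases}
\]
Then (A1)--(A4) hold, but $\limsup_n\PP[\widehat\cM_n=\cM^*]\le3/4$.
\end{proposition}

\begin{remark}
In BC, the limit of the difference of scores is declared positive because $\cM^*\subsetneq\cM_o$. This is the step that fails in Proposition \ref{p:fixed}. Positivity requires a link between the curvatures of the training and validation losses, and (L) provides it.
\end{remark}

\subsection{Case $p=p_n$}

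Theorems 3.2 and 3.3 of BC assert consistency when $p=O(n_\cA^c)$ and $p<n_\cA$. For $0<c<1/2$ they assume (A1)--(A5) together with
\begin{equation}\label{e:BC}
n_\cV^{-1/2}\max_{i\in\cV}\|\X_i\|^2\to0,\qquad r_{n_\cA}^{-1}|\cM^*|\max_{i\in\cV}\|\X_{i,\cM^*}\|^2\to0,
\end{equation}
where $r_{n_\cA}=(n_\cA/p)^{1/2}$. For $1/2\le c\le1$ they assume (A1)--(A4), (A8), and (\ref{e:BC}) with the supremum norm and another sequence $r_{n_\cA}\to\infty$. These conditions do not suffice, because each superfluous variable has a probability of order $(n_\cA/n_\cV)^{1/2}$ of lowering the score.

\begin{proposition}\label{p:div}
Suppose that (A4) holds, that $p<n_\cA$ and that $p-1$ is a power of two. Let $\tau=1/2$, $\bb^*=\be_1$ and $\eps\sim\mathcal N(0,1)$. There is a design with entries in $\{-1,0,1\}$ for which (A1)--(A3) hold and:
\begin{itemize}
\item[(i)] if $p^2n_\cA/n_\cV\to\infty$, then $\PP[\widehat\cM_n=\cM^*]\to0$;
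\item[(ii)] if $p^2n_\cA/n_\cV\not\to0$, then $\PP[\widehat\cM_n=\cM^*]\not\to1$.
\end{itemize}
\end{proposition}

Given $c\in(0,1]$, take $n_\cA=\lfloor n/\log n\rfloor$ and let $p-1$ be the power of two in $(n_\cA^c/4,n_\cA^c/2]$. Since $\|\X_i\|^2\le p$, $|X_{ij}|\le1$ and $|\cM^*|=1$, all the conditions of BC for this $c$ are met, and (i) applies. Hence both of their theorems fail as stated.

Consistency is recovered under the following assumptions.
\begin{description}
\item[(B1)] $\E|\eps|^3<\infty$, \ $\PP[|\eps|\le t]\le Ct$ for all $t>0$, and the nonzero $|\beta^*_j|$ are bounded away from zero uniformly in $n$.
\item[(B2)] $p^4(1+|\cM^*|)/n_\cA\to0$ and $p^2n_\cA/n_\cV\to0$.
\end{description}

\begin{theorem}\label{t:div}
If (A1), (A2), (A8), (B1) and (B2) hold, then $\PP[\widehat\cM_n=\cM^*]\to1$.
\end{theorem}

\begin{remark}
By Proposition \ref{p:div}(ii), the second condition of (B2) cannot be weakened. A restriction of this kind on the split ratio already appears, for least squares forward selection, in Wieczorek and Lei (2022). The first condition allows $p=O(n_\cA^c)$ with $c<1/5$, and with $c<1/4$ if $|\cM^*|$ is bounded. We do not claim that it is optimal.
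\end{remark}

\section{Conclusion}\label{s:concl}

For fixed $p$, one local approximation of the loss is enough to prove that CV selects the true expectile model. It handles both kinds of wrong model, under a second moment on the errors, and allows an atom of the errors at zero. The original assumptions must be supplemented by a condition on the design such as (L). For diverging $p$, the validation set must in general dominate $p^2n_\cA$, and not only $n_\cA$. We have not treated dimensions beyond (B2), nor the adaptive LASSO criterion that BC also discuss.

\section{Proofs of main results}\label{s:proofs}

For both theorems, the goal is to show
\begin{align}
\PP[CVS(\cM_o)>CVS(\cM^*)\text{ for all over-specified }\cM_o]&\to1,\label{e:Mo}\\
\PP[CVS(\cM_u)>CVS(\cM^*)\text{ for all under-specified }\cM_u]&\to1.\label{e:Mu}
\end{align}
Write $m\equiv n_\cA$, $\kappa\equiv\min(\tau,1-\tau)$, $\lambda\equiv\kappa m_0$ and $\sigma^2\equiv\E[g(\eps)^2]$. Let $b>0$ be a lower bound for the nonzero $|\beta_j^*|$. We take $n$ large enough that $n_\cV\ge m$. For $\cS\in\{\cA,\cV\}$, let $\langle\xi_i\rangle_\cS\equiv|\cS|^{-1}\sum_{i\in\cS}\xi_i$ and
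\[
F_\cS(\bv)\equiv m\big\langle\rho(\eps_i-\X_i^\top\bv/\sqrt m)-\rho(\eps_i)\big\rangle_\cS,\qquad
\Z_\cS\equiv\sqrt m\,\langle g(\eps_i)\X_i\rangle_\cS.
\]
The function $F_\cS$ is convex and vanishes at $\bo$. With $\bv_\cM\equiv\sqrt m(\widehat\bb_\cM-\bb^*)$ and $\bv_*\equiv\bv_{\cM^*}$, we have
\begin{equation}\label{e:diff}
m\big(CVS(\cM)-CVS(\cM^*)\big)=F_\cV(\bv_\cM)-F_\cV(\bv_*).
\end{equation}
If $\cM\supseteq\cM^*$, then $\bv_\cM$ minimizes $F_\cA$ on $E_\cM$. Otherwise a nonzero coefficient is estimated by zero, so $\|\bv_\cM\|\ge b\sqrt m$.

If $\xi_1,\dots,\xi_n$ are independent, square integrable and independent of the split, then
\begin{equation}\label{e:var}
\E\langle\xi_i\rangle_\cS=\frac1n\sum_{i=1}^n\E[\xi_i]\equiv\mu,\qquad
\operatorname{Var}\langle\xi_i\rangle_\cS\le\frac1{|\cS|\,n}\sum_{i=1}^n\E[\xi_i^2].
\end{equation}
Indeed, two terms drawn without replacement have covariance $-\sum_i(\E[\xi_i]-\mu)^2/(n(n-1))\le0$. In particular, by (A1) and (A2),
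\begin{equation}\label{e:score}
\E[(\bz^\top\Z_\cS)^2]\le\sigma^2M_0\|\bz\|^2\,m/|\cS|\qquad\text{for all }\bz\in\R^p.
\end{equation}

\medskip
\noindent{\bf Proof of Theorem \ref{t:fixed}.}

\noindent\underline{Approximation of the two losses.}
Let $d(x,t)\equiv\rho(x-t)-\rho(x)+tg(x)$, so that
\[
F_\cS(\bv)+\Z_\cS^\top\bv=\big\langle d(\sqrt m\,\eps_i,\X_i^\top\bv)\big\rangle_\cS.
\]
Since $g$ is increasing and $2$-Lipschitz, $0\le d(x,t)\le t^2$ and $|\partial_td(x,t)|\le2|t|$. Moreover $d(x,t)=h(x)t^2/2$ when $|t|\le|x|$, and $d(0,t)=\rho(-t)$. Therefore the function
\[
q(t)\equiv\tfrac12\E[h(\eps)\ind_{\eps\ne0}]\,t^2+\PP[\eps=0]\,\rho(-t)
\]
satisfies
\begin{equation}\label{e:bias}
\big|\E[d(\sqrt m\,\eps,t)]-q(t)\big|\le t^2\,\PP\big[0<|\eps|<|t|/\sqrt m\big].
\end{equation}

Put $Q_n(\bv)\equiv n^{-1}\sum_{i=1}^nq(\X_i^\top\bv)$. The derivative $q'$ is piecewise linear with slopes in $[2\kappa,2]$. So, by (A2), $Q_n-\lambda\|\cdot\|^2$ is convex and $\nabla Q_n$ is $2M_0$-Lipschitz. Both $Q_n$ and $\nabla Q_n$ vanish at $\bo$. It suffices to prove the theorem along a subsequence of any given subsequence. By the Arzel\`a--Ascoli theorem, we may thus assume that $\bSig_n\to\bSig$, a positive definite matrix, and that $Q_n\to Q$ and $\nabla Q_n\to\nabla Q$ uniformly on balls. Then $Q$ is differentiable, and
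\begin{equation}\label{e:Q}
Q-\lambda\|\cdot\|^2\text{ is convex and nonnegative},\qquad Q(t\bv)=t^2Q(\bv)\ \text{ for }t\ge0.
\end{equation}

Fix $\bv$ and $\delta>0$. The indices with $\|\X_i\|>\delta\sqrt m$ contribute at most $\|\bv\|^2L_n(\delta)$ to $Q_n(\bv)$, and at most the same amount in expectation to $F_\cS(\bv)+\Z_\cS^\top\bv$. By (\ref{e:var}), the contribution of the other indices has variance at most $\|\bv\|^4\delta^2pM_0$, and (\ref{e:bias}) controls its mean. Hence
\[
\E\big|F_\cS(\bv)+\Z_\cS^\top\bv-Q_n(\bv)\big|\le C\|\bv\|^2\big(L_n(\delta)+\delta+\PP[0<|\eps|<\delta\|\bv\|]\big).
\]
Letting $n\to\infty$ and then $\delta\to0$ shows that $F_\cS(\bv)+\Z_\cS^\top\bv\to Q(\bv)$ in probability. On the ball of radius $R$, this function of $\bv$ has Lipschitz constant at most $2R\langle\|\X_i\|^2\rangle_\cS=O_\PP(1)$. A finite net therefore makes the convergence uniform. Also $\Z_\cV=o_\PP(1)$, by (\ref{e:score}) and (A4). So, uniformly on every ball,
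\begin{equation}\label{e:approx}
F_\cA(\bv)=Q(\bv)-\Z_\cA^\top\bv+o_\PP(1),\qquad F_\cV(\bv)=Q(\bv)+o_\PP(1).
\end{equation}

The same splitting of the indices gives $\langle\X_i\X_i^\top\rangle_\cA\to\bSig$ in probability, and a union bound gives $\PP[\max_{i\in\cA}\|\X_i\|>\delta\sqrt m]\le L_n(\delta)/\delta^2\to0$. Given $\cA$, the vector $\Z_\cA$ is thus a sum of the i.i.d.\ centered variables $g(\eps_i)$ with uniformly small weights, and its covariance matrix tends to $\sigma^2\bSig$ in probability. Lindeberg's central limit theorem, applied conditionally on $\cA$, shows that $\Z_\cA$ converges in distribution to $\Z\sim\mathcal N(\bo,\sigma^2\bSig)$.

\smallskip
\noindent\underline{Relation (\ref{e:Mo}).}
For $\cM\supseteq\cM^*$ and $\bz\in\R^p$, define
\[
\Phi_\cM(\bz)\equiv\max_{\bv\in E_\cM}\big(\bz^\top\bv-Q(\bv)\big),
\]
and let $\bw=\bw_\cM(\bz)$ be the unique maximizer. The function $\Phi_\cM$ is finite and convex, hence continuous. By (\ref{e:Q}), the map $t\mapsto t\bz^\top\bw-t^2Q(\bw)$ on $t\ge0$ is maximal at $t=1$. So $\bz^\top\bw=2Q(\bw)$. This gives $\|\bw\|\le\|\bz\|/(2\lambda)$ and the key identity
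\begin{equation}\label{e:key}
Q(\bw_\cM(\bz))=\Phi_\cM(\bz).
\end{equation}

Consider the sphere in $E_\cM$ with radius $\delta$ and center $\bw_\cM(\Z_\cA)=O_\PP(1)$. On it, by (\ref{e:Q}), the function $Q(\bv)-\Z_\cA^\top\bv$ exceeds its value at the center by at least $\lambda\delta^2$. By (\ref{e:approx}), with probability tending to one, $F_\cA$ is also larger on the whole sphere than at the center. Being convex, $F_\cA$ then has all its minimizers over $E_\cM$ inside the sphere. Thus $\bv_\cM=\bw_\cM(\Z_\cA)+o_\PP(1)$, and (\ref{e:approx}) and (\ref{e:key}) yield
\begin{equation}\label{e:mirror}
F_\cV(\bv_\cM)=\Phi_\cM(\Z_\cA)+o_\PP(1).
\end{equation}

For an over-specified $\cM_o$, the difference (\ref{e:diff}) therefore converges in distribution to $\Phi_{\cM_o}(\Z)-\Phi_{\cM^*}(\Z)$. This limit is nonnegative, since the first maximum is over a larger space. Choose $j\in\cM_o\setminus\cM^*$. If $\Phi_{\cM_o}(\bz)=\Phi_{\cM^*}(\bz)$, then $\bw_{\cM^*}(\bz)$ is also a maximizer over $E_{\cM_o}$, so
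\[
z_j=\partial_jQ(\bw_{\cM^*}(\bz)).
\]
The right-hand side does not depend on $z_j$. Hence the closed set $\{\Phi_{\cM_o}=\Phi_{\cM^*}\}$ meets each line parallel to $\be_j$ at most once, and has Lebesgue measure zero. If $\sigma>0$, then $\Z$ has a density and the limit is almost surely positive. As there are finitely many models, (\ref{e:Mo}) follows.

If $\sigma=0$, the errors vanish. As soon as $\langle\X_i\X_i^\top\rangle_\cA$ is invertible, $\widehat\bb_\cM=\bb^*$ for all $\cM\supseteq\cM^*$. The tie rule then excludes the over-specified models, in place of (\ref{e:Mo}).

\smallskip
\noindent\underline{Relation (\ref{e:Mu}).}
By (\ref{e:Q}) and (\ref{e:approx}), with probability tending to one, $F_\cV\ge\lambda/2$ on the unit sphere. Since $F_\cV$ is convex and $F_\cV(\bo)=0$, this implies $F_\cV(\bv)\ge\lambda\|\bv\|/2$ whenever $\|\bv\|\ge1$. Every under-specified model then has $F_\cV(\bv_{\cM_u})\ge\lambda b\sqrt m/2$, whereas $F_\cV(\bv_*)=O_\PP(1)$ by (\ref{e:mirror}).
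\hfill$\blacksquare$

\bigskip
\noindent{\bf Proof of Proposition \ref{p:fixed}.}

\noindent Assumptions (A1) and (A4) are clear. Since $\sum_{k\le\sqrt n}(2k-1)=\lfloor\sqrt n\rfloor^2$, we have
\[
\bSig_n\to\bSig\equiv\begin{pmatrix}2&1\\1&2\end{pmatrix},
\]
which gives (A2). The average in (A3) equals $(2n)^{-1}\sum_iX_{i1}^2+n^{-1}\sum_iX_{i1}\eps_i$. The first term is at least $m_0/2$. The second is centered Gaussian with variance $O(1/n)$, so it tends to zero almost surely by the Borel--Cantelli lemma. Thus (A3) holds.

The probability that $\cA$ contains a square is at most $m/\sqrt n\to0$, and $\langle(-1)^i\rangle_\cA=o_\PP(1)$ by (\ref{e:var}). Hence $\langle\X_i\X_i^\top\rangle_\cA\to\mathbf I$ and, by subtraction, $\langle\X_i\X_i^\top\rangle_\cV\to\bSig$ in probability. Given $\cA$, the law of $\Z_\cA$ is $\mathcal N(\bo,\langle\X_i\X_i^\top\rangle_\cA)$, so $\Z_\cA$ converges in distribution to a standard Gaussian vector $(Z_1,Z_2)^\top$. By (\ref{e:score}), $\Z_\cV=o_\PP(1)$.

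For $\tau=1/2$ we have exactly $F_\cS(\bv)=\frac12\bv^\top\langle\X_i\X_i^\top\rangle_\cS\bv-\Z_\cS^\top\bv$. So $\bv_{\{1,2\}}=\Z_\cA+o_\PP(1)$ and $\bv_*=Z_{\cA,1}\be_1+o_\PP(1)$. For $\cM=\{1,2\}$, the difference (\ref{e:diff}) converges in distribution to
\[
(Z_1^2+Z_1Z_2+Z_2^2)-Z_1^2=Z_2(Z_1+Z_2).
\]
This is negative on two sectors of angle $\pi/4$, that is, with probability $1/4$.
\hfill$\blacksquare$

\bigskip
\noindent{\bf Proof of Proposition \ref{p:div}.}

\noindent As $p-1$ is a power of two, there is a Hadamard matrix of order $p-1$, that is, a matrix with entries $\pm1$ and orthogonal columns. For odd $i$, put $\X_i=\be_1$. For even $i$, put $X_{i1}=0$ and let $(X_{i2},\dots,X_{ip})$ run periodically through the rows of this matrix. Then $\|\bSig_n-\mathbf I/2\|\le p/n\to0$. This gives (A2), and (A3) follows as in the previous proof.

By Hoeffding (1963, Section 6), the mean of $k$ draws without replacement from a population in $[-1,1]$ differs from the population mean by more than $t$ with probability at most $2e^{-kt^2/2}$. So, with probability at least $1-4p^2e^{-\sqrt m/2}\to1$, all entries of $\langle\X_i\X_i^\top\rangle_\cS-\bSig_n$ are at most $m^{-1/4}$ in absolute value, for both $\cS$. We condition on such a split. The estimates below are uniform over these splits.

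Let $m'$ and $n'$ be the numbers of even indices in $\cA$ and $\cV$. Then $\delta\equiv(m'/n')^{1/2}\sim(m/n_\cV)^{1/2}\to0$. For $j\ge2$, put
\[
U_j\equiv\frac1{\sqrt{m'}}\sum_{i\in\cA}X_{ij}\eps_i,\qquad W_j\equiv\frac1{\sqrt{n'}}\sum_{i\in\cV}X_{ij}\eps_i.
\]
The Gaussian vectors $(U_j)$ and $(W_j)$ are independent. Their coordinates are standard, with pairwise correlations that tend to zero uniformly.

Columns $1$ and $j$ have disjoint supports. The model $\{1,j\}$ therefore has the same first coefficient as $\cM^*=\{1\}$, and its other coefficient is $U_j/\sqrt{m'}$. It follows that
\[
2n_\cV\big(CVS(\{1,j\})-CVS(\cM^*)\big)=\frac{U_j}\delta\Big(\frac{U_j}\delta-2W_j\Big).
\]
This is negative on the event $B_j\equiv\{0<U_j<\delta,\ W_j>1\}$, whose probability is $\pi_n\sim\delta\,\PP[W_2>1]/\sqrt{2\pi}$. For $j\ne l$, the density of $(U_j,U_l)$ is at most $(1+o(1))/(2\pi)$, and $\PP[W_j>1,W_l>1]\to\PP[W_2>1]^2$. Hence $\PP[B_j\cap B_l]\le(1+o(1))\pi_n^2$, uniformly in $j\ne l$. With $N\equiv\sum_{j\ge2}\ind_{B_j}$, the Cauchy--Schwarz inequality gives
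\[
\PP[\widehat\cM_n\ne\cM^*]\ge\PP[N>0]\ge\frac{(\E N)^2}{\E[N^2]}\ge\Big(1+o(1)+\frac1{(p-1)\pi_n}\Big)^{-1}.
\]
Since $(p-1)\pi_n$ is of exact order $p(m/n_\cV)^{1/2}$, both (i) and (ii) follow.
\hfill$\blacksquare$

\bigskip
\noindent{\bf Proof of Theorem \ref{t:div}.}

\noindent\underline{Approximation of the gradients.}
Let $s\equiv|\cM^*|$ and $\bH\equiv\E[h(\eps)]\bSig_n$. The eigenvalues of $\bH$ lie in $[2\lambda,2M_0]$. We have $\nabla F_\cS(\bo)=-\Z_\cS$ and
\[
\nabla F_\cS(\bv)-\nabla F_\cS(\bv')=\bH_\cS(\bv,\bv')(\bv-\bv'),\qquad \bH_\cS(\bv,\bv')\equiv\langle h_i\X_i\X_i^\top\rangle_\cS,
\]
where $h_i\in[2\kappa,2]$ is the mean of $h$ on the segment from $\eps_i-\X_i^\top\bv/\sqrt m$ to $\eps_i-\X_i^\top\bv'/\sqrt m$. By (A8) and (\ref{e:var}) applied to each entry, every function $f$ with $|f|\le2$ satisfies
\begin{equation}\label{e:matrix}
\E\big\|\langle f(\eps_i)\X_i\X_i^\top\rangle_\cS-\E[f(\eps)]\bSig_n\big\|^2\le Cp^2/m.
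\end{equation}
Take $f=1$. With probability tending to one, both matrices $\langle\X_i\X_i^\top\rangle_\cS$ have eigenvalues in $[m_0/2,2M_0]$. We work on this event, which depends only on $\cA$. Every $\bH_\cS(\bv,\bv')$ then has eigenvalues in $[\lambda,4M_0]$, so
\begin{equation}\label{e:strong}
\tfrac\lambda2\|\bu\|^2\le F_\cS(\bv+\bu)-F_\cS(\bv)-\bu^\top\nabla F_\cS(\bv)\le2M_0\|\bu\|^2\quad\text{for all }\bu,\bv.
\end{equation}
For $\cM\supseteq\cM^*$, the equation $\bv_\cM^\top\nabla F_\cA(\bv_\cM)=0$ gives $\|\bv_\cM\|\le\|\Z_{\cA,\cM}\|/\lambda$. By (\ref{e:score}), $R\equiv\max_{\cM\supseteq\cM^*}\|\bv_\cM\|=O_\PP(\sqrt p)$ and $\|\bv_*\|=O_\PP(\sqrt s)$.

Let $\eta$ be the supremum of $\|\bH_\cS(\bv,\bv')-\bH\|$ over both $\cS$ and all $\|\bv\|,\|\bv'\|\le R$. Fix a constant $R_0$. On the event $R\le R_0\sqrt p$, assumption (A8) gives $|h_i-h(\eps_i)|\le2\cdot\ind_{|\eps_i|\le t}$ with $t=CR_0p/\sqrt m$. Apply (\ref{e:matrix}) to $f=h$ and to $f=\ind_{[-t,t]}$, and use (B1). Since $R_0$ is arbitrary, we obtain $\eta=O_\PP(p/\sqrt m)$. So, by (\ref{e:score}) and (B2),
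\[
\theta\equiv\eta\,\big(\|\bv_*\|+\|\Z_{\cV,\cM^*}\|\big)=O_\PP\big(p\sqrt{s/m}\big)=o_\PP(1/p).
\]

\noindent\underline{Relation (\ref{e:Mo}).}
Let $\bPi$ be the projection onto $E_{\cM^*}$ that is orthogonal for the inner product defined by $\bH$. For $j\notin\cM^*$, put
\[
\ba_j\equiv\be_j-\bPi\be_j,\qquad U_j\equiv\ba_j^\top\Z_\cA,\qquad W_j\equiv\ba_j^\top\Z_\cV.
\]
The vectors $\ba_j$ are deterministic, and $1\le\|\ba_j\|\le C$. We claim that for each constant $K$, with probability tending to one,
\begin{equation}\label{e:small}
|U_j|>K(|W_j|+\theta)\qquad\text{for all }j\notin\cM^*.
\end{equation}
We use the Berry--Esseen inequality (Petrov, 1975, Chapter V): for independent centered $\zeta_i$ with total variance $B^2$, the distribution function of $\sum_i\zeta_i/B$ is within $CB^{-3}\sum_i\E|\zeta_i|^3$ of the standard normal one. Given $\cA$, the variable $U_j$ is a weighted sum of the $g(\eps_i)$, with weights at most $C\sqrt{p/m}$ in absolute value and variance at least $\sigma^2m_0/2$. Here $\sigma>0$ by (B1). Therefore $\PP[|U_j|\le x\mid\cA]\le C(x+\sqrt{p/m})$ for all $x\ge0$.

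Choose a deterministic $\theta_n=o(1/p)$ with $\PP[\theta>\theta_n]\to0$. Given $\cA$, the variables $U_j$ and $W_j$ are independent, and $\E|W_j|\le C\sqrt{m/n_\cV}$ by (\ref{e:score}). So the probability that (\ref{e:small}) fails is at most
\[
Cp\big(K\sqrt{m/n_\cV}+K\theta_n+\sqrt{p/m}\big)+o(1),
\]
which tends to zero by (B2). The claim is proved.

Now assume (\ref{e:small}), and let $\cM_o$ be any over-specified model. The constants $C$ below depend neither on $K$ nor on $\cM_o$. Put $J\equiv\cM_o\setminus\cM^*$, $\bW_J\equiv(W_j)_{j\in J}$, $\bu\equiv\bv_{\cM_o}-\bv_*$ and
\[
\by\equiv\nabla F_\cA(\bv_{\cM_o})-\nabla F_\cA(\bv_*)=\bH_\cA(\bv_{\cM_o},\bv_*)\bu.
\]
The first gradient vanishes on $\cM_o$ and the second on $\cM^*$. As $\ba_j^\top\bH\bv_*=0$, we get for $j\in J$
\[
y_j=-\ba_j^\top\nabla F_\cA(\bv_*)=U_j-\ba_j^\top\big(\bH_\cA(\bv_*,\bo)-\bH\big)\bv_*.
\]
Thus $|y_j|\ge|U_j|-C\theta$, and for $K>C$ relation (\ref{e:small}) gives
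\begin{equation}\label{e:lower}
4M_0\|\bu\|\ge\|\by_J\|>\tfrac12(K-C)\big(\|\bW_J\|+\theta\big).
\end{equation}
For $\bz\in E_{\cM^*}$ we have $\bz^\top\by=0$, and hence $|\bz^\top\bH\bu|\le\eta\|\bz\|\|\bu\|$. The choice $\bz=\bPi\bu$ gives $\|\bPi\bu\|\le C\eta\|\bu\|$. The choice $\bz=\bv_*$ gives $|\bu^\top\bH_\cV(\bv_*,\bo)\bv_*|\le2\eta\|\bv_*\|\|\bu\|$. Since $\bu=\bPi\bu+\sum_{j\in J}u_j\ba_j$, we deduce
\[
|\bu^\top\nabla F_\cV(\bv_*)|=\Big|\bu^\top\bH_\cV(\bv_*,\bo)\bv_*-\Z_\cV^\top\bPi\bu-\sum_{j\in J}u_jW_j\Big|\le\big(\|\bW_J\|+C\theta\big)\|\bu\|.
\]
By (\ref{e:strong}),
\[
F_\cV(\bv_{\cM_o})-F_\cV(\bv_*)\ge\|\bu\|\big(\tfrac\lambda2\|\bu\|-\|\bW_J\|-C\theta\big).
\]
For a sufficiently large $K$, relation (\ref{e:lower}) makes this positive for all $\cM_o$ at once.

\smallskip
\noindent\underline{Relation (\ref{e:Mu}).}
By (\ref{e:score}) and (B2), $\|\Z_\cV\|=o_\PP(1)$. Apply (\ref{e:strong}) at $\bv=\bo$. With probability tending to one, $F_\cV(\bu)\ge\lambda b^2m/4$ for all $\|\bu\|\ge b\sqrt m$, and in particular for every $\bu=\bv_{\cM_u}$. On the other hand, $F_\cV(\bv_*)\le2M_0\|\bv_*\|^2+\|\Z_\cV\|\|\bv_*\|=o_\PP(m)$.
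\hfill$\blacksquare$

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. In \emph{Second International Symposium on Information Theory}, 267--281. Akad\'emiai Kiad\'o.
\item Bousselmi, B. and Ciuperca, G. (2026). Model selection by cross-validation in an expectile linear regression. arXiv:2601.09874.
\item Ciuperca, G. (2021). Variable selection in high-dimensional linear model with possibly asymmetric errors. \emph{Computational Statistics and Data Analysis} 155, 107112.
\item Gu, Y. and Zou, H. (2016). High-dimensional generalizations of asymmetric least squares regression and their applications. \emph{Annals of Statistics} 44, 2661--2694.
\item Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.
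\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.
\item Kim, S., Lee, S., Shin, N. and Jung, Y. (2025). Variable-selection consistency of linear quantile regression by validation set approach. \emph{Statistics and Probability Letters}.
\item Liao, L., Park, C. and Choi, H. (2019). Penalized expectile regression: an alternative to penalized quantile regression. \emph{Annals of the Institute of Statistical Mathematics} 71, 409--438.
\item Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. \emph{Econometrica} 55, 819--847.
\item Petrov, V. V. (1975). \emph{Sums of Independent Random Variables}. Springer.
\item Shao, J. (1993). Linear model selection by cross-validation. \emph{Journal of the American Statistical Association} 88, 486--494.
\item Stone, M. (1974). Cross-validatory choice and assessment of statistical predictions. \emph{Journal of the Royal Statistical Society B} 36, 111--147.
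\item Wieczorek, J. and Lei, J. (2022). Model selection properties of forward selection and sequential cross-validation for high-dimensional regression. \emph{Canadian Journal of Statistics} 50, 454--470.
\item Yang, Y. (2007). Consistency of cross validation for comparing regression procedures. \emph{Annals of Statistics} 35, 2450--2473.
\end{list}

\end{document}
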